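# A Short Proof of Bi-level Selection Consistency for High-dimensional M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Gao (2019) showed that a robust M-estimator with a concave group penalty, followed by hard thresholding, identifies both the important groups and the important variables within them. Their proof uses a primal-dual witness construction. We give a short, self-contained proof that uses only first derivatives. One inequality, applied twice, shows that every local stationary point is already accurate enough to vanish on the unimportant groups. No witness is constructed, and the oracle estimator needs no separate analysis. The proof covers the whole stated range $3\mu/4<\gamma$ of penalty concavity $\mu$ and loss curvature $\gamma$, with the original rates and probability bound and with fewer assumptions.

**Keywords:** Bi-level variable selection, M-estimation, Non-convexity, Oracle property, Restricted strong convexity.

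## 1 Introduction

When predictors come in groups, one often wants to know which groups matter and which of their members matter. The group Lasso (Yuan and Lin, 2006) addresses the first question. Concave penalties such as SCAD (Fan and Li, 2001) and MCP (C.-H. Zhang, 2010) reduce its bias; see Huang et al. (2012). For heavy-tailed or contaminated data, Luo and Gao (2019) addressed both questions by thresholding a group-penalized M-estimator. Their main result says that every stationary point near the true coefficient vector equals the group-level oracle estimator. Bi-level selection consistency follows from it.

Their proof adapts the primal-dual witness method of Loh (2017) and Loh and Wainwright (2017). It solves a penalized program on the true groups, proves that this program is strictly convex, and identifies its solution with the oracle estimator. It then builds a strictly feasible dual vector from an integrated Hessian, checks second-order conditions, and excludes all other stationary points. Several of these steps are referred to the two earlier papers. The convexity step, their Lemma 4, assumes $\mu<\gamma$, whereas the theorem is stated for $3\mu/4<\gamma$.

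Other arguments are available in related settings. Zhang and Zhang (2012), Wang et al. (2014) and Feng and Zhang (2019) treat least squares or sparse solutions produced by an algorithm. They first analyze the oracle estimator and then compare a local solution with it. The argument closest to ours is Proposition 1(b) of Takbiri (2026), which excludes a false variable directly from its stationarity condition. That argument starts from an error bound of order $\lambda\sqrt{k}$, where $\lambda$ is the penalty level and $k$ the sparsity. It therefore needs $k$ to be bounded, and the paper points to the primal-dual witness method for removing this restriction.

In this paper we show that the direct argument suffices for the theorem of Luo and Gao. On an important group, the slope of the penalty is at most a small multiple of the estimation error, so its contribution can be absorbed. This idea comes from the analysis of iteratively reweighted algorithms (T. Zhang, 2010; Fan et al., 2018; Pan et al., 2021). We apply it once, at an arbitrary local stationary point, in a basic inequality of the type used by Loh and Wainwright (2015). It bounds the $\ell_1$ error by a small multiple of $\lambda$ before anything is known about the support. The gradient of the loss is then too small to keep an unimportant group away from zero. The only result we quote is a textbook inequality for sums of sub-Gaussian variables.

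Section 2 describes the estimator, Section 3 states the theorems and compares them with the originals, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Two-stage M-estimator Framework

We observe i.i.d. pairs following
$$y_i=\mathbf x_i^T\boldsymbol\beta^*+\epsilon_i,\qquad i=1,\dots,n,$$
where $\mathbf x_i\in\mathbb R^p$ is independent of $\epsilon_i$ and $p\ge2$. The coordinates are partitioned into $J$ groups of sizes $d_1,\dots,d_J$.

**Notation.** The index $j$ refers to a group and $m$ to a coordinate. Let $S=\{j:\boldsymbol\beta_j^*\ne\mathbf 0\}$ and $s=|S|\ge1$. Let $I$ be the set of all coordinates in these groups, and let $I_0=\{m:\beta_m^*\ne0\}$. Put $d_a=\max_j d_j$ and $k=|I|\le d_as$. The signal strengths are $\beta^{*G}_{\min}=\min_{j\in S}\|\boldsymbol\beta^*_j\|_2$ and $\beta^{*I}_{\min}=\min_{m\in I_0}|\beta_m^*|$. We abbreviate
$$u=\sqrt{\frac{\log p}{n}},\qquad \lambda_j=\sqrt{d_j}\,\lambda .$$

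**The estimator.** Given a loss $l$ and positive weight functions $w,v$, set
$$\mathcal L_n(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\frac{w(\mathbf x_i)}{v(\mathbf x_i)}\,l\big((y_i-\mathbf x_i^T\boldsymbol\beta)v(\mathbf x_i)\big).$$

- *Group Penalization Stage.* For $\lambda>0$ and $R\ge\|\boldsymbol\beta^*\|_1$, find a stationary point $\hat{\boldsymbol\beta}$ of
$$\min_{\|\boldsymbol\beta\|_1\le R}F(\boldsymbol\beta),\qquad F(\boldsymbol\beta)=\mathcal L_n(\boldsymbol\beta)+\sum_{j=1}^J\rho(\|\boldsymbol\beta_j\|_2,\lambda_j).\tag{1}$$
- *Hard-thresholding Stage.* For $\theta>0$, set $\hat\beta^h_m=\hat\beta_m\,\mathbb 1\{|\hat\beta_m|\ge\theta\}$.

**Assumption 1 (Penalty).** For each $\lambda>0$, the function $\rho(\cdot,\lambda)$ is even and vanishes at zero. On $(0,\infty)$ it is differentiable and non-decreasing, $\rho(t,\lambda)/t$ is non-increasing, and $\rho'(t,\lambda)\to\lambda$ as $t\downarrow0$. For some $\mu\ge0$, the function $\rho(t,\lambda)+\mu t^2/2$ is convex in $t$ for every $\lambda$.

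Such a penalty is called *$\mu$-amenable*. It is *$(\mu,\delta)$-amenable* if also $\rho'(t,\lambda)=0$ for $t\ge\delta\lambda$. These are conditions (iii)–(ix) of Luo and Gao. We do not need their conditions (i)–(ii), which say that $1\le\rho(t,c\lambda)/\rho(t,\lambda)\le g(c)$ for $c\ge1$ and some function $g$.

Let $\rho'(0,\lambda)=\lambda$ denote the right derivative at zero. At any point $\hat{\boldsymbol\beta}$, the slopes $a_j=\rho'(\|\hat{\boldsymbol\beta}_j\|_2,\lambda_j)$ satisfy
$$\max\{0,\ \lambda_j-\mu\|\hat{\boldsymbol\beta}_j\|_2\}\le a_j\le\lambda_j.\tag{2}$$
The lower bound holds because $\rho$ and $\rho'+\mu t$ are non-decreasing. For the upper bound, monotonicity of $\rho/t$ gives $\rho'(t,\lambda)\le\rho(t,\lambda)/t\le\lambda$.

A feasible $\hat{\boldsymbol\beta}$ is *stationary* if $F'(\hat{\boldsymbol\beta};\boldsymbol\beta-\hat{\boldsymbol\beta})\ge0$ for every feasible $\boldsymbol\beta$. Here the one-sided directional derivative is
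$$F'(\hat{\boldsymbol\beta};\mathbf h)=\langle\nabla\mathcal L_n(\hat{\boldsymbol\beta}),\mathbf h\rangle+\sum_{j:\,\hat{\boldsymbol\beta}_j\ne\mathbf 0}a_j\frac{\langle\hat{\boldsymbol\beta}_j,\mathbf h_j\rangle}{\|\hat{\boldsymbol\beta}_j\|_2}+\sum_{j:\,\hat{\boldsymbol\beta}_j=\mathbf 0}a_j\|\mathbf h_j\|_2.\tag{3}$$
This includes all local minimizers. It also includes all stationary points in the subgradient sense of Luo and Gao, since $\langle\mathbf z_j,\mathbf h_j\rangle\le\|\mathbf h_j\|_2$ whenever $\|\mathbf z_j\|_2\le1$.

## 3 Statistical Properties

We measure sub-Gaussianity by $\|X\|_{\psi_2}=\inf\{K>0:E\exp(X^2/K^2)\le2\}$. Up to absolute constants, this is the sub-Gaussian scale of $X-EX$ plus $|EX|$. Both quantities also enter the constants of Luo and Gao.

**Assumption 2 (Loss).** The loss is differentiable, $|l'|\le k_1$, and $l'$ is $k_2$-Lipschitz.

**Assumption 3 (Errors and covariates).**

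(i) $\|w(\mathbf x)x_m\|_{\psi_2}\le k_0$ for every $m$.

(ii) Either (a) $v\equiv1$ and $E[w(\mathbf x)\mathbf x]=\mathbf 0$, or (b) $E[l'(v(\mathbf x)\epsilon)\mid\mathbf x]=0$.

**Assumption 4 (Restricted strong convexity, RSC).** There are $\gamma,\tau,r>0$ such that
$$\langle\nabla\mathcal L_n(\boldsymbol\beta)-\nabla\mathcal L_n(\boldsymbol\beta'),\boldsymbol\beta-\boldsymbol\beta'\rangle\ge\gamma\|\boldsymbol\beta-\boldsymbol\beta'\|_2^2-\tau u^2\|\boldsymbol\beta-\boldsymbol\beta'\|_1^2\tag{4}$$
for all $\boldsymbol\beta,\boldsymbol\beta'$ in $B_r=\{\boldsymbol\beta:\|\boldsymbol\beta-\boldsymbol\beta^*\|_2\le r\}$.

We say that *RSC holds at $\boldsymbol\beta^*$* if (4) holds for $\boldsymbol\beta'=\boldsymbol\beta^*$ and all $\boldsymbol\beta\in B_r$. As in Luo and Gao, RSC is a hypothesis on the observed loss. Throughout,
$$\kappa=\gamma-\tfrac34\mu,\qquad \boldsymbol\xi=\nabla\mathcal L_n(\boldsymbol\beta^*).$$
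Fix any $C_2>0$ and put $C_1=c_0k_0k_1\sqrt{1+C_2}$, where $c_0$ is the absolute constant in (5) below.

**Theorem 1.** *Suppose Assumptions 2 and 3 hold.*

*(i) With probability at least $1-2\exp(-C_2\log p)$, we have $\|\boldsymbol\xi\|_\infty\le C_1u$.*

*(ii) Suppose RSC holds at $\boldsymbol\beta^*$, $\rho$ is $\mu$-amenable with $\frac34\mu<\gamma$, and $\lambda\ge\max\{4\|\boldsymbol\xi\|_\infty,\,8\tau Ru^2\}$. Then every stationary point $\hat{\boldsymbol\beta}\in B_r$ satisfies*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le\frac{6\lambda\sqrt k}{4\gamma-3\mu},\qquad\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1\le\frac{13\lambda k}{4\gamma-3\mu}.$$
*Such a point exists whenever the first bound is less than $r$.*

Luo and Gao have $d_as\ge k$ in place of $k$. In place of $13$ they have $6(1+3g(d))\ge24$, where $d^2=d_a/\min_jd_j$. Their existence proof takes $\lambda$ of order $u$. For such $\lambda$, our existence condition follows from theirs, $n\ge Cr^{-2}d_as\log p$.

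We turn to the main theorem. The *local oracle estimator* $\hat{\boldsymbol\beta}^{\mathcal O}$ minimizes $\mathcal L_n$ over
$$B_r^I=\{\boldsymbol\beta\in B_r:\boldsymbol\beta_{I^c}=\mathbf 0\}.$$
Given a bound $k_3$ on $\max_m\|v(\mathbf x)x_m\|_{\psi_2}$, put $H=2k_0k_2k_3$ and $C_5=2C_1/\kappa$. Choose any $C_6\ge4C_1+(7H+\mu)C_5$, and set
$$C_8=\Big(\delta+\frac4\kappa\Big)C_6,\qquad C_0=\max\Big\{2+C_2,\ \frac{196\tau}{\kappa},\ \frac{4C_6^2}{\kappa^2r^2}\Big\}.$$

**Theorem 2.** *Suppose Assumptions 2 and 3 hold, $\max_m\|v(\mathbf x)x_m\|_{\psi_2}\le k_3$, and $\rho$ is $(\mu,\delta)$-amenable with $\frac34\mu<\gamma$. Let $\lambda=C_6u$, and suppose*
$$n\ge C_0k\log p,\qquad\beta^{*G}_{\min}\ge C_8\sqrt{\frac{d_a\log p}{n}},\qquad\|\boldsymbol\beta^*\|_1\le\frac R2,\qquad\lambda\ge8\tau Ru^2.$$
*Then the following hold on an event of probability at least $1-5\exp(-C_2\log p/k^2)$.*

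*(i) If RSC holds at $\boldsymbol\beta^*$, then (1) has a stationary point in $B_r$. Every such point has exactly $S$ as its set of nonzero groups and satisfies*
$$\nabla\mathcal L_n(\hat{\boldsymbol\beta})_I=\mathbf 0,\qquad\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le C_5\sqrt{\frac{\log p}{kn}}.$$

*(ii) If Assumption 4 holds, this stationary point is unique and equals $\hat{\boldsymbol\beta}^{\mathcal O}$.*

This contains Theorem 2 of Luo and Gao. They also assume a second lower bound on $R$ and the growth condition $k^2\log k=O(\log p)$. We use neither, although our probability bound, like theirs, tends to one only when $k^2=o(\log p)$.

**Remark 1.** The wording of their Theorem 2 refers to the conditions of their Theorem 1, where RSC is needed only at $\boldsymbol\beta^*$. Its proof, however, uses Assumption 4 in full through their Lemmas 2 and 4, and Loh (2017) states this requirement explicitly. Appendix A.2 shows that part (ii) is false under RSC at $\boldsymbol\beta^*$ alone. Part (i) shows that the weaker condition still suffices for selection.

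**Theorem 3.** *In the setting of Theorem 2, suppose that*
$$\theta>C_5\sqrt{\frac{\log p}{kn}},\qquad\beta^{*I}_{\min}\ge\theta+C_5\sqrt{\frac{\log p}{kn}}.$$
*On the same event, if RSC holds at $\boldsymbol\beta^*$, every stationary point in $B_r$ gives*
$$\operatorname{supp}(\hat{\boldsymbol\beta}^h)=I_0,\qquad\|\hat{\boldsymbol\beta}^h-\boldsymbol\beta^*\|_2\le C_5\sqrt{\frac{\log p}{kn}}.$$
*Under Assumption 4, moreover, $\hat{\boldsymbol\beta}^h=(\hat{\boldsymbol\beta}^{\mathcal O}_{I_0},\mathbf 0_{I_0^c})$.*

## 4 Discussion

The proof tests stationarity in three kinds of direction. Moving toward $\boldsymbol\beta^*$ bounds the error. Deleting an unimportant group shows that the group was already zero. Moving within the important groups gives the oracle estimating equation.

Convexity enters only at the end, for uniqueness, and only for the unpenalized loss. The penalized objective never has to be convex on any subspace, which is why the range $3\mu/4<\gamma\le\mu$ needs no additional work. No second derivative is taken, so losses such as Huber's need no special treatment either.

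## Appendix A

### A.1 Proofs

We use the following fact (Vershynin, 2018, Proposition 2.6.1). There is an absolute constant $c_0$ such that independent, mean-zero, sub-Gaussian variables satisfy
$$\Big\|\sum_iX_i\Big\|_{\psi_2}^2\le c_0^2\sum_i\|X_i\|_{\psi_2}^2.\tag{5}$$
The first lemma contains all the probability that we need.

**Lemma 1.** *Under Assumptions 2 and 3:*

*(a) $\|\boldsymbol\xi\|_\infty\le C_1u$, except with probability at most $2p^{-C_2}$.*

*(b) $\|\boldsymbol\xi_I\|_2\le C_1u/\sqrt k$, except with probability at most $2p^{-C_2/k^2}$.*

*(c) If also $\max_m\|v(\mathbf x)x_m\|_{\psi_2}\le k_3$, then, except with probability at most $p^2e^{-n}$,*
$$\|\nabla\mathcal L_n(\boldsymbol\beta)-\boldsymbol\xi\|_\infty\le H\|\boldsymbol\beta-\boldsymbol\beta^*\|_1\quad\text{for all }\boldsymbol\beta.$$

*Proof.* We have $\xi_m=-n^{-1}\sum_iw(\mathbf x_i)x_{im}\,l'(v(\mathbf x_i)\epsilon_i)$. The summands have $\psi_2$ norm at most $k_0k_1$. They have mean zero by Assumption 3(ii), using independence in case (a) and conditioning in case (b). With $\sigma=c_0k_0k_1$, inequality (5) and then convexity of the exponential give
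$$E\exp\Big(\frac{n\xi_m^2}{\sigma^2}\Big)\le2,\qquad E\exp\Big(\frac{n\|\boldsymbol\xi_I\|_2^2}{k\sigma^2}\Big)\le2.$$
Since $nC_1^2u^2/\sigma^2=(1+C_2)\log p$, Markov's inequality gives (b). Together with a union bound over $m$, it also gives (a).

For (c), fix $m,m'$ and let $Y_i=|w(\mathbf x_i)x_{im}\,v(\mathbf x_i)x_{im'}|/(k_0k_3)$. From $e^{|ab|}\le(e^{a^2}+e^{b^2})/2$ we get $Ee^{Y_i}\le2$. Hence $P(\sum_iY_i>2n)\le2^ne^{-2n}\le e^{-n}$. Outside the union of these $p^2$ events, the Lipschitz property of $l'$ gives
$$|\nabla\mathcal L_n(\boldsymbol\beta)_m-\xi_m|\le\frac{k_2}n\sum_{i,m'}|w(\mathbf x_i)x_{im}\,v(\mathbf x_i)x_{im'}|\,|\beta_{m'}-\beta_{m'}^*|\le H\|\boldsymbol\beta-\boldsymbol\beta^*\|_1.\qquad\square$$

From now on write $\boldsymbol\nu=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$ and $\mathbf a_S=(a_j)_{j\in S}$.

**Lemma 2.** *Suppose RSC holds at $\boldsymbol\beta^*$, $\rho$ is $\mu$-amenable, and $\lambda\ge4\|\boldsymbol\xi\|_\infty$. If $\hat{\boldsymbol\beta}\in B_r$ and $F'(\hat{\boldsymbol\beta};-\boldsymbol\nu)\ge0$, then*
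$$\kappa\|\boldsymbol\nu\|_2^2+\frac\lambda2\|\boldsymbol\nu_{I^c}\|_1\le\tau u^2\|\boldsymbol\nu\|_1^2+\big(\|\boldsymbol\xi_I\|_2+\|\mathbf a_S\|_2\big)\|\boldsymbol\nu\|_2.\tag{6}$$

*Proof.* For $j\notin S$ we have $\boldsymbol\nu_j=\hat{\boldsymbol\beta}_j$, so (2) gives $a_j\ge\frac34a_j\ge\frac34(\lambda_j-\mu\|\boldsymbol\nu_j\|_2)$. Also $\lambda_j\|\boldsymbol\nu_j\|_2\ge\lambda\|\boldsymbol\nu_j\|_1$. Hence, by (3),
$$\begin{aligned}\langle\nabla\mathcal L_n(\hat{\boldsymbol\beta}),\boldsymbol\nu\rangle&\le\sum_{j\in S}a_j\|\boldsymbol\nu_j\|_2-\sum_{j\notin S}a_j\|\boldsymbol\nu_j\|_2\\&\le\|\mathbf a_S\|_2\|\boldsymbol\nu\|_2-\frac{3\lambda}4\|\boldsymbol\nu_{I^c}\|_1+\frac{3\mu}4\|\boldsymbol\nu\|_2^2.\end{aligned}$$
Add the inequality $-\langle\boldsymbol\xi,\boldsymbol\nu\rangle\le\|\boldsymbol\xi_I\|_2\|\boldsymbol\nu\|_2+\frac\lambda4\|\boldsymbol\nu_{I^c}\|_1$, and bound the resulting left side from below by (4). $\square$

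**Proof of Theorem 1.** Part (i) is Lemma 1(a). For (ii), feasibility gives $\|\boldsymbol\nu\|_1\le2R$, so
$$\tau u^2\|\boldsymbol\nu\|_1^2\le\frac\lambda4\|\boldsymbol\nu\|_1\le\frac\lambda4\big(\sqrt k\|\boldsymbol\nu\|_2+\|\boldsymbol\nu_{I^c}\|_1\big).$$
Moreover $\|\boldsymbol\xi_I\|_2\le\lambda\sqrt k/4$, and $\|\mathbf a_S\|_2\le\lambda\sqrt k$ by (2). Thus (6) yields
$$4\kappa\|\boldsymbol\nu\|_2^2+\lambda\|\boldsymbol\nu_{I^c}\|_1\le6\lambda\sqrt k\|\boldsymbol\nu\|_2.$$
Since $4\kappa=4\gamma-3\mu$, this gives the $\ell_2$ bound. Using $\|\boldsymbol\nu_I\|_1\le\sqrt k\|\boldsymbol\nu\|_2$ and maximizing a quadratic, we also obtain the $\ell_1$ bound:
$$\|\boldsymbol\nu\|_1\le7\sqrt k\|\boldsymbol\nu\|_2-\frac{4\kappa}\lambda\|\boldsymbol\nu\|_2^2\le\frac{49\lambda k}{16\kappa}\le\frac{13\lambda k}{4\kappa}.\tag{7}$$

For existence, let $\hat{\boldsymbol\beta}$ minimize $F$ over the feasible part of $B_r$, a compact convex set containing $\boldsymbol\beta^*$. Then $F'(\hat{\boldsymbol\beta};-\boldsymbol\nu)\ge0$, which is the only consequence of stationarity used above. The $\ell_2$ bound therefore places $\hat{\boldsymbol\beta}$ in the interior of $B_r$, so it is a local minimizer of (1). $\square$

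**Proof of Theorem 2.** Work on the event where the three bounds of Lemma 1 hold. It has the stated probability because $p^2e^{-n}\le p^{-C_2}$. Theorem 1(ii) applies because $C_6\ge4C_1$. Its $\ell_2$ bound is at most $3r/4$ by the choice of $C_0$, so a stationary point exists in $B_r$. Let $\hat{\boldsymbol\beta}$ be any such point.

*Step 1: the error bound.* For $j\in S$, the signal condition gives
$$\|\boldsymbol\beta_j^*\|_2\ge(\delta+4/\kappa)\lambda_j.\tag{8}$$
If $a_j>0$, then $\|\hat{\boldsymbol\beta}_j\|_2<\delta\lambda_j$, and so $\|\boldsymbol\nu_j\|_2\ge4\lambda_j/\kappa\ge4a_j/\kappa$. Therefore $\|\mathbf a_S\|_2\le\frac\kappa4\|\boldsymbol\nu\|_2$. By (7), $\|\boldsymbol\nu\|_1\le7\sqrt k\|\boldsymbol\nu\|_2$, and hence
$$\tau u^2\|\boldsymbol\nu\|_1^2\le49\tau ku^2\|\boldsymbol\nu\|_2^2\le\frac\kappa4\|\boldsymbol\nu\|_2^2.$$
Substituting both bounds into (6) leaves $\frac\kappa2\|\boldsymbol\nu\|_2^2\le\|\boldsymbol\xi_I\|_2\|\boldsymbol\nu\|_2$. By Lemma 1(b),
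$$\|\boldsymbol\nu\|_2\le C_5u/\sqrt k,\qquad\|\boldsymbol\nu\|_1\le7C_5u.\tag{9}$$

*Step 2: the unimportant groups.* Suppose $\hat{\boldsymbol\beta}_j\ne\mathbf 0$ for some $j\notin S$. Setting this group to zero preserves feasibility, so stationarity and (3) give $a_j\le\|\nabla\mathcal L_n(\hat{\boldsymbol\beta})_j\|_2$. By (2), (9) and Lemma 1(a,c),
$$(C_6-\mu C_5)u\le\frac{a_j}{\sqrt{d_j}}\le\|\nabla\mathcal L_n(\hat{\boldsymbol\beta})\|_\infty\le(C_1+7HC_5)u.$$
This contradicts the choice of $C_6$. Hence $\hat{\boldsymbol\beta}\in B_r^I$.

*Step 3: the important groups.* Now $\|\boldsymbol\nu\|_1\le\sqrt k\|\boldsymbol\nu\|_2\le C_5u\le\lambda/(2\kappa)$. By (8), every $j\in S$ has $\|\hat{\boldsymbol\beta}_j\|_2>\delta\lambda_j$, so $\hat{\boldsymbol\beta}_j\ne\mathbf 0$ and $a_j=0$. Again by (8), $\|\boldsymbol\nu\|_1<\|\boldsymbol\beta^*\|_1\le R/2$, so $\|\hat{\boldsymbol\beta}\|_1<R$. All directions are therefore feasible, and (3) with $\mathbf h$ supported on $I$ gives $\nabla\mathcal L_n(\hat{\boldsymbol\beta})_I=\mathbf 0$. This proves (i).

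Under Assumption 4, the right side of (4) is at least $(\gamma-\tau ku^2)\|\boldsymbol\beta-\boldsymbol\beta'\|_2^2$ on $B_r^I$, and $\tau ku^2\le\kappa/196<\gamma$. So $\mathcal L_n$ is strictly convex on $B_r^I$, and its critical point $\hat{\boldsymbol\beta}$ is its unique minimizer there. This proves (ii). $\square$

**Proof of Theorem 3.** By (9), $|\hat\beta_m|\ge\theta$ for $m\in I_0$ and $|\hat\beta_m|<\theta$ otherwise. Thus $\hat{\boldsymbol\beta}^h=(\hat{\boldsymbol\beta}_{I_0},\mathbf 0_{I_0^c})$ has support $I_0$, and its error is at most $\|\boldsymbol\nu\|_2$. The last claim follows from Theorem 2(ii). $\square$

### A.2 An example for Remark 1

This example is not used in the proofs above. Fix $p$ and let $n\to\infty$ through odd integers. Take singleton groups, $\boldsymbol\beta^*=\mathbf e_1$, $w=v=1$, $R=2$, $r=p^{-1/2}$, and the MCP with $\mu=1/2$. Let $\mathbf x$ be uniform on $\{\pm1\}^p$ and $\epsilon$ uniform on $\{\pm2\}$. The function
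$$\phi(t)=t\big(2+\sin(10\log|t|)\big),\qquad\phi(0)=0,$$
is odd and Lipschitz. Choose a bounded Lipschitz $l'$ with $l'(\pm2+t)=\pm1+\phi(t)$ for $|t|\le1$. On $B_r$,
$$\nabla\mathcal L_n(\boldsymbol\beta^*+\boldsymbol\nu)=\boldsymbol\xi+\frac1n\sum_i\mathbf x_i\,\phi(\mathbf x_i^T\boldsymbol\nu).$$
Since $t\phi(t)\ge t^2$ and $n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$ tends to the identity, RSC holds at $\boldsymbol\beta^*$ with $\gamma=1/2$ and $\tau=1$, with probability tending to one. The other hypotheses of Theorem 2(i) hold for large $n$.

Work on the event $\|\boldsymbol\xi\|_\infty\le C_1u$. The function $f(t)=\mathcal L_n(\boldsymbol\beta^*+t\mathbf e_1)$ has derivative $\xi_1+\phi(t)$ for $|t|\le r$. As $n$ is odd, $\xi_1\ne0$, and by symmetry we may take $\xi_1=-b<0$. Because $10\log3>3\pi$, there are $b/3<t_1<t_2<b$ with $\phi(t_1)=3t_1$ and $\phi(t_2)=t_2$. Then $f'(t_1)>0>f'(t_2)$, so the maximum of $f$ on $[t_1,t_2]$ is attained at some $t_0$ with $f'(t_0)=0$ and $f(t_0)>f(t_1)$.

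For large $n$, the point $\boldsymbol\beta^*+t_0\mathbf e_1$ is feasible, lies in $B_r$, and has $a_1=0$. The other coordinates of the gradient there are at most $2\|\boldsymbol\xi\|_\infty\le\lambda$ in absolute value. By (3) the point is stationary, yet it does not minimize $\mathcal L_n$ on $B_r^I$. This happens with probability at least $1-2p^{-C_2}-o(1)$.
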